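# BOUNDING THE EXPECTED WELFARE OF EMPIRICAL SUCCESS RULES: A PROOF BY WORST-CASE PERTURBATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Manski (2003) bounded the expected welfare of *conditional empirical success* rules in stratified randomized experiments with two treatments, bounded outcomes, and finitely many covariate values. His proof calls on an inequality of Hoeffding (1963), which holds all of the difficulty. This paper gives a short, self-contained proof of the same bound with the same constants. I consider the outcome distributions under which the bound on the probability of error fails by the largest amount, and show that a slight reweighting would make it fail by more. The proof takes one first derivative and uses the fact that a variable confined to a unit interval has variance at most 1/4. It uses no moment generating function and has no parameter to optimize. Manski's bound for simple random sampling follows. When every stratum is sampled, the same argument also gives a somewhat tighter bound for stratified designs.

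## 1. Introduction

A planner who lets a finite experiment decide between two treatments will sometimes pick the worse one. Manski (2003, 2004) bounded the resulting loss for conditional empirical success (CES) rules, which give each covariate group the treatment with the higher sample-average outcome. The central result is Proposition 2 of the 2003 paper, concerning stratified random sampling. His bound for simple random sampling, his bounds on maximum regret, and his sufficient sample sizes are all derived from it. This paper offers a simpler proof of that proposition.¹

Manski's argument writes a difference of sample averages as a sum of independent variables and then cites Hoeffding (1963, Theorem 2). The extension to multiple treatments by Manski and Tetenov (2016) also rests on Hoeffding's work. This dependence is unavoidable, because the proposition in turn implies Hoeffding's theorem (see Section 4.1). A real simplification must therefore be a simpler proof of that theorem, with unequal ranges and the exact constant in the exponent.

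The proof given here lets nature try to violate the bound. Suppose that she succeeds, and let her choose the distributions that make the violation largest. Now shift a little probability toward samples that favor the wrong treatment. The probability of error rises. The bound rises too, because the mean advantage of the better treatment shrinks. A variance calculation shows that the probability of error rises faster, so the violation was not the largest after all.

Section 2 describes the planning problem. Section 3 proves the large deviations theorem and compares the proof with earlier ones. Section 4 deduces the bounds on expected welfare.

¹ References to Manski's propositions use the numbering of the 2003 paper. His Proposition 1, on undominated rules when the status quo is known, is a separate application of a theorem of Karlin and Rubin and is not treated here.

## 2. Treatment Choice with Experimental Data

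### 2.1. The Setting

The treatments are $t=0,1$. Treatment $t$ yields an outcome $y(t)\in[0,1]$, which is also the measure of welfare. The covariate $x$ takes values in a finite set $X$, each with known positive probability. The planner conditions treatment on $v=v(x)$, where $v(\cdot)$ is any specified map of $X$ onto a set $V$. For $\nu\in V$, define

$$
M_\nu\equiv\max_t E[y(t)\mid v=\nu],\qquad 
\delta_\nu\equiv\big|E[y(1)\mid v=\nu]-E[y(0)\mid v=\nu]\big| .
$$

Let $X_\nu\equiv\{\xi\in X: v(\xi)=\nu\}$ and $p_{\xi\nu}\equiv P(x=\xi\mid v=\nu)$. Two designs are considered.

*Stratified Random Sampling:* Stratum $(t,\xi)$ contains a fixed number $N_{t\xi}$ of subjects, whose outcomes have distribution $P[y(t)\mid x=\xi]$. All outcomes are independent. The empirical success of treatment $t$ in group $\nu$ is $\sum_{\xi\in X_\nu}p_{\xi\nu}\,\bar y_{t\xi}$, where $\bar y_{t\xi}$ is the average outcome in the stratum.

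*Simple Random Sampling:* $N$ subjects are drawn independently from the population. Each is independently given treatment 0 with probability $q$, and treatment 1 otherwise. The empirical success of $t$ in group $\nu$ is the average outcome of the subjects in that group who receive $t$.

### 2.2. Conditional Empirical Success Rules

The CES rule gives group $\nu$ the treatment with the greater empirical success, with ties going to treatment 0. If a required average is undefined for lack of subjects, the rule may choose either treatment. Following Manski, I cover this case with the conventions $1/0=\infty$ and $1/\infty=0$.

Let $e_\nu$ be the probability, across samples, that group $\nu$ receives the treatment with the strictly smaller mean outcome. The group's mean outcome is $M_\nu-\delta_\nu$ when this error occurs and $M_\nu$ otherwise. Hence the expected welfare of the rule is

$$
W=\sum_{\nu\in V}P(v=\nu)\,(M_\nu-\delta_\nu e_\nu). \tag{1}
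$$

The task is to bound $e_\nu$.

## 3. Bounding the Probability of Error

### 3.1. The Large Deviations Theorem

The statement below is Hoeffding's Theorem 2, shifted so that the threshold is zero. The proof is the contribution of this paper.

**Large Deviations Theorem:** Let $w_1,\dots,w_n$ be independent, with $a_j\le w_j\le a_j+c_j$ and $c_j>0$. Let $S\equiv\sum_j w_j$ and $C\equiv\sum_j c_j^2$. If $\delta\equiv E(S)>0$, then

$$
\Pr(S\le 0)\le g(\delta)\equiv\exp(-2\delta^2/C). \qquad\square
$$

*Proof.* Suppose first that each $w_j$ is confined to a finite subset of its interval. Define a *state* to be a choice of distributions on these subsets, with the $w_j$ independent and $\delta\ge0$. The states form a compact set, on which the violation

$$
F\equiv\Pr(S\le0)-g(\delta)
$$

is continuous. Fix a state that maximizes $F$, and suppose that $F>0$. Then $\delta>0$, because $g(0)=1$.

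For every $j$, multiply the probability of each value $w$ of $w_j$ by $1+\varepsilon[E(w_j)-w]$, the mean being that of the fixed state. These factors have mean one, so the result is again a state when $|\varepsilon|$ is small. The probability of each sample $(w_1,\dots,w_n)$ is multiplied by the product of the factors, which is $1+\varepsilon(\delta-S)+O(\varepsilon^2)$. Thus, at $\varepsilon=0$,

$$
\frac{d}{d\varepsilon}\Pr(S\le0)=E\{(\delta-S)\,1[S\le0]\}\ \ge\ \delta\Pr(S\le0), \tag{2}
$$

$$
\frac{d\delta}{d\varepsilon}=E\{(\delta-S)\,S\}=-\operatorname{Var}(S). \tag{3}
$$

Each $w_j$ lies within $c_j/2$ of the midpoint of its interval, so $\operatorname{Var}(S)=\sum_j\operatorname{Var}(w_j)\le C/4$. Since $-g'(\delta)=4\delta g(\delta)/C$, it follows that

$$
-g'(\delta)\operatorname{Var}(S)\le\delta g(\delta). \tag{4}
$$

Together, (2)–(4) give

$$
\frac{dF}{d\varepsilon}\ \ge\ \delta\Pr(S\le0)-\delta g(\delta)\ =\ \delta F\ >\ 0,
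$$

contrary to the maximality of $F$. Hence $F\le0$ in every state.

For general $w_j$, round each $w_j-a_j$ down to a multiple of $1/k$. The resulting sum $S_k$ satisfies $S-n/k\le S_k\le S$. So, for large $k$, $\Pr(S\le0)\le\Pr(S_k\le0)\le g[E(S_k)]$. Let $k\to\infty$.

Q.E.D.

### 3.2. Discussion

*Comparison with Earlier Proofs*

The shortest earlier proof that I know is the modern form of Hoeffding's own; see Boucheron, Lugosi, and Massart (2013, Lemma 2.2 and Theorem 2.8). It has six steps:

1. Apply Markov's inequality to $e^{-\theta S}$.
2. Factor the moment generating function.
3. Differentiate the logarithm of each factor twice, and identify the result as a variance under an exponentially tilted distribution.
4. Bound that variance by $c_j^2/4$.
5. Apply Taylor's theorem with remainder to obtain "Hoeffding's lemma."
6. Optimize over $\theta$.

The present proof keeps only the variance bound. One first derivative, that of the error probability itself compared with its bound, takes the place of the other five steps. No intermediate inequality about exponential moments is needed. The exponential function appears only because it solves $g'(\delta)=-4\delta g(\delta)/C$. In exchange, the proof uses the existence of a maximum on a compact set and a rounding step. The rounding is unnecessary when outcomes take finitely many values.

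Other routes are either less general or more elaborate. Mulzer (2018) surveys five proofs for identically distributed binary variables. Steinke and Ullman (2017) and Kuszmaul (2025) avoid moment generating functions, but lose a constant factor in the exponent. The transportation method of Marton attains the exact constant, using the chain rule for relative entropy and Pinsker's inequality; see Boucheron, Lugosi, and Massart (2013, Chapter 8).

*Antecedents*

The ingredients are classical. The reweighting is the first-order part of the exponential tilting of Esscher and Cramér, and the variance bound is Popoviciu's. The closest earlier arguments are those that bound the variance of a tilted distribution, namely the proof just described and its development in Maurer (2012). The derivative formulas in (2) and (3) are instances of the score identity, which appears for exponential tilts in Maurer's Lemma 2. For binary variables they are forms of Russo's formula, a standard source of differential inequalities in percolation (Grimmett, 1999, Chapter 2).

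Seeking a contradiction at the point of greatest violation is the usual way to prove a maximum principle (Protter and Weinberger, 1967). Optimization over the distributions of independent summands goes back at least to Hoeffding (1956), and is pursued by Moucer, Taylor, and Bach (2024). To my knowledge, these ideas have not previously been combined into the proof above.

## 4. Bounding Expected Welfare

### 4.1. Designs with Stratified Random Sampling

Here is Manski's Proposition 2 in full.

**Proposition 1:** In the setting of Section 2 with stratified random sampling, let

$$
C_\nu\equiv\sum_{\xi\in X_\nu}p_{\xi\nu}^2\,\big(N_{1\xi}^{-1}+N_{0\xi}^{-1}\big),\qquad
D\equiv\sum_{\nu\in V}P(v=\nu)\,\delta_\nu\exp(-2\delta_\nu^2/C_\nu).
$$

Then the expected welfare of the CES rule satisfies

$$
\sum_{\nu\in V}P(v=\nu)M_\nu-D\ \le\ W\ \le\ \sum_{\nu\in V}P(v=\nu)M_\nu. \qquad\square \tag{5}
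$$

*Proof.* By (1), it suffices to show that $e_\nu\le\exp(-2\delta_\nu^2/C_\nu)$. This is trivial if $\delta_\nu=0$ or $C_\nu=\infty$. Otherwise, let $S$ be the empirical success of the better treatment in group $\nu$ minus that of the worse one. Then $E(S)=\delta_\nu$, and an error requires $S\le0$.

Each subject $j$ in a stratum $(t,\xi)$ with $\xi\in X_\nu$ contributes to $S$ an independent term $\pm p_{\xi\nu}y_j/N_{t\xi}$. This term lies in an interval of length $p_{\xi\nu}/N_{t\xi}$. The squared lengths sum to $C_\nu$, so the theorem of Section 3.1 gives the result.

Q.E.D.

*The Proposition Contains the Theorem*

To see that no proof of Proposition 1 can bypass Hoeffding's theorem, take any variables as in Section 3.1 and write $w_j=a_j+c_jy_j$. Let $p_j\equiv c_j/\sum_i c_i$ and $\alpha\equiv-\sum_i a_i/\sum_i c_i$. The event $S\le0$ is then $\sum_jp_jy_j\le\alpha$. This event is impossible if $\alpha<0$, and $E(S)>0$ implies $\alpha<1$. So suppose that $0\le\alpha<1$.

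Consider a population with $P(x=j)=p_j$, constant $v$, $y(0)\equiv\alpha$, and $y(1)$ distributed as $y_j$ when $x=j$. If $N_{1j}=1$ and $N_{0j}\ge1$ for all $j$, the CES rule errs with probability $\Pr(S\le0)$. Letting every $N_{0j}\to\infty$ in (5) yields $\Pr(S\le0)\le\exp(-2\delta^2/C)$.

### 4.2. Designs with Simple Random Sampling

Manski's Proposition 3 follows by the conditioning argument that he used.

**Proposition 2:** In the setting of Section 2 with simple random sampling, inequality (5) holds with

$$
D\equiv\sum_{\nu\in V}P(v=\nu)\,\delta_\nu\sum_{n=0}^N\sum_{m=0}^nB_{N\nu}(n)\,B_{nq}(m)\exp\!\left\{-\frac{2\delta_\nu^2}{(n-m)^{-1}+m^{-1}}\right\}.
$$

Here $B_{N\nu}$ is the binomial distribution with $N$ trials and success probability $P(v=\nu)$, and $B_{nq}$ is the one with $n$ trials and success probability $q$. □

*Proof.* Condition on every subject's treatment and value of $v$. The design is then stratified on $v$, so Proposition 1 applies with $v$ in the role of $x$. Group $\nu$ has $n$ subjects, $m$ of them on treatment 0, with probability $B_{N\nu}(n)B_{nq}(m)$. Averaging the conditional bounds gives the result.

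Q.E.D.

### 4.3. A Smaller Penalty by the Same Argument

The proof in Section 3.1 used only that $g$ is continuous, that $g(0)=1$, and that (4) holds at a violating state. A better variance bound therefore gives a better welfare bound.

**Proposition 3:** Under stratified random sampling, suppose that every $N_{t\xi}\ge1$. Let $n_\nu$ be the number of subjects in group $\nu$. Then (5) remains true when $\exp(-2\delta_\nu^2/C_\nu)$ is replaced in $D$ by

$$
\big[1-4\delta_\nu^2/(n_\nu C_\nu)\big]^{n_\nu/2}. \qquad\square
$$

*Proof.* Drop the subscript $\nu$. In the proof of Proposition 1, the intervals are $[0,c_j]$ for the better treatment and $[-c_j,0]$ for the worse one, and the lengths sum to one within each treatment. Hence $S\le1$, the midpoints $b_j$ sum to zero, and $nC\ge(\sum_jc_j)^2=4$. For any independent variables in these intervals, the Cauchy–Schwarz inequality gives

$$
\operatorname{Var}(S)\le\sum_j\big\{c_j^2/4-[E(w_j)-b_j]^2\big\}\le C/4-\delta^2/n. \tag{6}
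$$

Let $g(\delta)\equiv[1-4\delta^2/(nC)]^{n/2}$ on $[0,1]$. This function is continuous, and $g(0)=1$. A violating state has $\delta>0$. It also has $\delta<1$, because $S\le1$ and $\Pr(S\le0)>0$. For such $\delta$, differentiation gives $-g'(\delta)(C/4-\delta^2/n)=\delta g(\delta)$, so (6) implies (4). The proof in Section 3.1 now applies unchanged.

Q.E.D.

Since $1-u<e^{-u}$ for $u>0$, the new factor is strictly smaller than the old one whenever $\delta_\nu>0$. With one covariate value and $N$ subjects per treatment, it is $(1-\delta^2)^N$ in place of $\exp(-N\delta^2)$. That special case also follows from Hoeffding's Theorem 1, and Loper and Regier (2025) compute the best bound that exponential moments can give for unequal ranges. The interest of Proposition 3 is that it needs no new argument.

## 5. Conclusion

Manski's bound on the expected welfare of CES rules rests on two rates of change. When probability is shifted toward misleading samples, the probability of error grows at a proportional rate of at least $\delta$. The mean advantage of the better treatment falls at a rate equal to the sampling variance, which is at most $C/4$. At a worst-case state, these two facts rule out a violation of the bound. The constants are unchanged, so the bounds on maximum regret and the sufficient sample sizes that Manski derived follow as before.
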